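# Black-Box Estimators Recover the Full Bayesian Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact Bayesian inference about the class proportions of an unlabeled data set requires integrating out a generative model of the features. In practice the features are replaced by the outputs of a classifier, with no general guarantee that the resulting posterior resembles the exact one. We prove such a guarantee for every generative model, regardless of its dimension. With $N'$ unlabeled examples, the two posteriors are close in total variation for most labeled sample sizes up to $N$, once $N$ exceeds $N'$ by polylogarithmic factors. For the posterior predictive classifier, the squared distance, weighted by an observable measure of classifier quality, is $O(N'\log N/N)$ on average. For the discrete model of Ziegler and Czyż we construct a classifier with polylogarithmically many outputs, for which no identifiability condition is needed. An example shows that the dependence on $N'/N$ is optimal up to logarithms and that exceptional sample sizes are unavoidable.

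## 1 Introduction

Suppose a laboratory has annotated a collection of cells with their types $Y$ and measured their expression profiles $X$. It now wants the proportion of each type in a new, unannotated tissue sample. If only the proportions differ between the samples, while $P(X\mid Y)$ stays the same, this is the problem of *quantification* under prior probability shift.

A Bayesian would put a prior on the mechanism $P(X\mid Y)$ and integrate it out (Storkey, 2009). For high-dimensional features this is rarely feasible. Ziegler and Czyż (2023) therefore replace each $X$ by the output of a classifier and infer only its confusion matrix. They present the result as an approximation to the exact posterior and prove that its mode is consistent. Consistency does not say whether the two posteriors agree. On that question they give a simulation with two univariate Gaussians, and a warning that the posteriors can be very different in general.

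If the mechanism were known, the class probabilities $P(Y\mid X)$ would be a sufficient statistic. When it is unknown, every unlabeled example carries information about the mechanism, and hence about the labels of the other examples. A classifier applied to one example at a time cannot use this information. One might therefore expect agreement only when there are enough labels to learn the mechanism, which is not the setting in which black boxes are used.

We show that the complexity of the mechanism plays no role. This paper makes three contributions:

1. We bound the distance between the exact posterior and the posterior computed from a probabilistic classifier. The bound has explicit constants and holds for every generative model.
2. We prove that the discrete model, with a suitably trained classifier, recovers the exact posterior for every generative model and every prior on the proportions. This includes non-identifiable and nearly non-identifiable problems.
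3. We show that both results have the optimal dependence on the ratio of sample sizes, up to logarithmic factors.

## 2 Exact and Black-Box Posteriors

Labels take values in $\{1,\dots,L\}$ and features in a standard Borel space $\mathcal X$. A *model* is any prior on a parameter $\theta$ which determines class-conditional distributions $P_{\theta,1},\dots,P_{\theta,L}$. We do not assume densities, smoothness or finite dimension. The prevalence vector $\pi'$ is independent of $\theta$ and has a prior $\mu$ on the open simplex. For a possible value $t$ of $\pi'$, write $P_{\theta,t}=\sum_l t_lP_{\theta,l}$.

Given $\theta$ and $\pi'$, all examples are independent. The unlabeled data set $X'=(X'_1,\dots,X'_{N'})$ is drawn from $P_{\theta,\pi'}$. Labeled data arrive in *rounds* of one example per class, and $D_n$ denotes the first $n$ rounds. Any further labeled data can be absorbed into the prior on $\theta$. The exact posterior is
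$$q_n=P(\pi'\in\cdot\mid D_n,X').$$
We write $\mathbb E$ for expectation under this joint distribution, $\mathbb E_t$ for expectation with $\pi'$ fixed at $t$, and $Ph=\int h\,dP$.

### 2.1 Probabilistic Classifiers

Let $f$ map $\mathcal X$ to probability vectors, read as class probabilities under equal prevalence. At prevalence $t$, its adjusted prediction is $\eta^f_l(x)=t_lf_l(x)/\langle t,f(x)\rangle$. Treating the predictions as correct and the examples as independent gives the posterior
$$q^f(dt)\propto\mu(dt)\prod_{j=1}^{N'}\langle t,f(X'_j)\rangle .$$
The product is the likelihood maximized by the EM algorithm of Saerens et al. (2002).

The natural classifier for a given model is the *posterior predictive classifier* $f_n$. It returns the conditional distribution of the label of a new example, given its features and $D_n$, under equal prevalence. We measure how informative a classifier is by
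$$\sigma(f)=\min_{|a|=1,\ \sum_la_l=0}\ \frac1{N'}\sum_{j=1}^{N'}\langle a,f(X'_j)\rangle^2 .$$
This number can be computed from the outputs alone. In Appendix A we prove the following result.

**Theorem 2.1.** *Assume that $\mu$ has a log-concave density and that $\Gamma=\int\sum_lt_l^{-1}\mu(dt)$ is finite. The following hold for every model and all $N,N'\ge1$.*

*(a) The posterior predictive classifier satisfies*
$$\frac1N\sum_{n=1}^N\mathbb E\Big[\sigma(f_n)\,\mathrm{TV}^2(q_n,q^{f_n})\Big]\le\frac{4\Gamma N'(2+\log N)}{N}.$$

*(b) If $f_n$ is replaced on the left by any classifier $\hat f_n$ trained on $D_n$, the average is at most twice this bound plus $\frac1N\sum_{n=1}^N\mathcal E_n$, where*
$$\mathcal E_n=\int\sum_l\frac1{t_l^2}\,\mathbb E_t\Big[P_{\theta,t}\big(\eta_l^{\hat f_n}-\eta_l^{f_n}\big)^2+N'\big(P_{\theta,t}\,\eta_l^{\hat f_n}-t_l\big)^2\Big]\mu(dt).$$

For the Dirichlet$(2,\dots,2)$ prior, $\Gamma=L(2L-1)$. The flat prior has $\Gamma=\infty$, but a truncation gives (a) with the bound $O(L^2N'\log^2(LNN')/N)$.

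The first term of $\mathcal E_n$ is the excess Brier score of the classifier, and it is not multiplied by $N'$. Only the squared bias of the average prediction is.

### 2.2 The Discrete Model

Now let $f$ be a possibly randomized classifier with outputs in $\{1,\dots,K\}$, and put $C'_j=f(X'_j)$. Let $F_{lk}$ count the examples of class $l$ with output $k$ in a labeled validation set. With independent flat priors on the rows of the confusion matrix $\varphi$, the posterior of Ziegler and Czyż is
$$\tilde q(dt)\propto\mu(dt)\int\prod_{l,k}\varphi_{lk}^{F_{lk}}\prod_{j=1}^{N'}(\varphi^Tt)_{C'_j}\,d\varphi .$$
It depends on the unlabeled data only through $K$ counts.

### 2.3 Guarantees without Identifiability

Theorem 2.1 becomes weak when $\sigma$ is small, which happens when some mixtures of classes are hard to tell apart. These are the problems in which a posterior is most useful. The next result, proved in Appendices B and C, covers them too.

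**Theorem 2.2.** *For every $L\ge2$ there is a constant $c$ with the following property. Let $N'\ge3$, $0<\varepsilon\le1/2$ and $\Lambda=\varepsilon^{-1}\log N'$. Take any model and any prior $\mu$. For each $n$, one can split $D_n$ into a training set and a validation set, and learn from the training set a classifier with $K\le\Lambda^c$ outputs, such that the resulting discrete posteriors $\tilde q_n$ satisfy*
$$\frac1N\sum_{n=1}^N\mathbb E\,\mathrm{TV}(q_n,\tilde q_n)\le\varepsilon\qquad\text{for every }N\ge\Lambda^cN'.$$

Both posteriors are given the same $n$ rounds of labels. Since the comparison is in total variation, it covers all credible sets at once, including those which are narrow in some directions and as wide as the prior in others.

The classifier is built in stages. Whenever a statistic of the whole unlabeled data set contains information that the counts miss, resampling turns it into a new feature of a single example. Adding this feature increases the log-determinant of a Fisher information matrix, which can happen only polylogarithmically many times. Merging outputs after each stage keeps $K$ small.

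## 3 A Worst-Case Model

Both theorems average over the number of labels, and both need more labeled than unlabeled data. Neither restriction can be removed. In the model behind the next result, the labeled data fall just short of determining the mechanism and the unlabeled data supply the rest. The proof is in Appendix D.

**Theorem 3.1.** *Let $L=2$, $\mu=\mathrm{Beta}(2,2)$, $N'\ge3$ and $n_0\ge1$. Call $n$ exceptional if $n_0\le n\le n_0+(N'-3)/2$.*

*(a) For every $K$ there is a model in which, for each exceptional $n$,*
$$\mathbb E\,\mathrm{TV}(q_n,\hat q)\ge1-4N'^{-1/3}.$$
*Here $\hat q$ is any distribution computed from $D_n$ and the outputs on $X'$ of any $K$-valued classifier trained on $D_n$.*

*(b) There is an absolute constant $c_1>0$ such that, for all large $N'$, some model has $\mathbb E[\sigma(f_n)\mathrm{TV}^2(q_n,q^{f_n})]\ge c_1$ for each exceptional $n$.*

Thus any prescribed sample size is exceptional for some model. Taking $n_0=1$ and $N\ge N'$, with $N'$ large, makes the averages in Theorems 2.1(a) and 2.2 at least a constant times $N'/N$.

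## 4 Connections to Prior Work

The discrete model and the question of its agreement with Storkey's (2009) posterior come from Ziegler and Czyż (2023). Other classifier-based posteriors have been proposed by Ye et al. (2024), whose posterior has the form $q^f$, by Moreo et al. (2026), and for mixtures with uncertain labels by Autenrieth et al. (2026). We know of no earlier bound, uniform over generative models, on the distance between such a posterior and the exact one.

Frequentist analyses of black-box estimators bound the error of a point estimate for a given classifier (Lipton et al., 2018; Vaz et al., 2019; Garg et al., 2020). Efficiency theory fixes the mechanism and lets the sample sizes grow (Hall and Titterington, 1984; Tian et al., 2023). The sufficiency of the true class probabilities underlies classifier-based likelihood inference (Cranmer et al., 2015). Our results also apply when the classifier is far from these probabilities.

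The closest results concern testing. Gerber et al. (2023) show that classifier-based tests are minimax optimal, or nearly so, for several specific nonparametric classes. Marcussen et al. (2024) use multicalibration to describe, through a Hellinger distance, how well efficient tests distinguish two product distributions. Theorem 2.2 concerns an entire posterior in an arbitrary model, and learns the classifier from nearly linearly many examples.

Several ingredients are borrowed. Averaging over the amount of conditioning is the idea of the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). Applied directly to the hidden labels, it gives an error of order $N'^2/N$, where we obtain $N'/N$. Resampling is known to damp the higher terms of Hoeffding's (1948) decomposition (Buja and Stuetzle, 2006), and Klaassen (1987) recovered influence functions from estimators. The staged construction is an energy-increment argument, as in Trevisan et al. (2009) and Hébert-Johnson et al. (2018). Logarithmic binning of likelihood ratios appears in Bhatt et al. (2021). Lemma A.2 addresses an instance of Bayesian adaptive data analysis (Elder, 2016).

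## 5 Discussion

When labels are sufficiently more plentiful than unlabeled data, a good classifier carries almost everything that a generative model can say about prevalence. This holds at most sample sizes, even if the model is far from being learned. In this regime the effort is best spent on the classifier, and Theorem 2.1(b) identifies its Brier score and its bias as the quantities to control.

The results have limits. They are averages under the assumed model, rather than statements about each mechanism. They are also statistical: $f_n$ may be hard to compute, and the construction in Theorem 2.2 evaluates the exact posterior during training. The exponent $c$ from our proof is large and grows with $L$, so that theorem locates a threshold but does not give a practical algorithm. We do not know whether the factor $\sigma$ can be removed from Theorem 2.1(a).

### 5.1 Societal Impact

Agreement between two posteriors does not show that either is correct. Both assume a shared mechanism and conditionally independent sampling. These assumptions need separate checks before a prevalence estimate is used in medicine or policy.

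## A Proof of Theorem 2.1

Throughout the appendices, $m=N'$, $\|\cdot\|$ is the $L^2$ norm and $|\cdot|$ is the Euclidean norm. We start with two lemmas.

**Lemma A.1.** *Let $R$ be a distribution and $\psi$ a bounded function of $m$ arguments. Let $\hat R_1,\dots,\hat R_m$ be independent random distributions. Suppose that, for some $B\ge2$, each $e_j=\hat R_j-R$ satisfies $\mathbb E\,e_jh=0$ and $\mathbb E(e_jh)^2\le Rh^2/B$ for all bounded $h$. Define $g_j(z)$ by fixing argument $j$ of $\psi$ at $z$ and integrating each other argument $i$ against $\hat R_i$. Then, with moments of $\psi$ taken under $R^m$,*
$$\sum_j\mathbb E\operatorname{Var}_Rg_j\le\operatorname{Var}\psi,\qquad\mathbb E(Rg_j)^2\le\|\psi\|^2 .$$

*Proof.* Let $\psi=\sum_I\psi_I$ be the Hoeffding decomposition. The terms are orthogonal, and $\psi_I$ depends only on the arguments in $I$ and integrates to zero in each of them. Write $e_I=\bigotimes_{i\in I}e_i$. Applying the hypothesis one coordinate at a time gives
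$$\mathbb E(e_Ih)^2\le B^{-|I|}\|h\|^2, \tag{1}$$
and terms with different $I$ are orthogonal. We have $Rg_j=\sum_{I\not\ni j}e_I\psi_I$, which gives the second bound. We also have $g_j-Rg_j=\sum_{I\ni j}e_{I\setminus j}\psi_I$. Hence
$$\sum_j\mathbb E\operatorname{Var}_Rg_j\le\sum_I|I|B^{1-|I|}\|\psi_I\|^2\le\operatorname{Var}\psi .\qquad\square$$

Fix $t$ and $l$, and write $P=P_{\theta,t}$. From round $i$, select the example of a class drawn independently from $t$, and call it $Z_i$. Given $\theta$, the $Z_i$ are independent with distribution $P$. Let $\mathcal F_n$ be generated by $D_n$ and the first $n$ selections.

Let $(X,Y)$ be a new example at prevalence $t$. Put $\eta_n=\eta_l^{f_n}$ and $\eta_{-1}=t_l$. Then $\eta_n(X)=\Pr(Y=l\mid X,\mathcal F_n)$ is a martingale. With $d_k=\eta_k-\eta_{k-1}$ and $b_k=\|d_k(X)\|^2$, the variables $d_k(X)$ are orthogonal and $\sum_{k\ge0}b_k\le t_l$.

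The next lemma says that $f_n$ is nearly unbiased under the true mechanism, and not only on average over the posterior.

**Lemma A.2.** *Let $c_n=P\eta_n-t_l$. Over any $N$ consecutive values of $n$,*
$$\sum_n\|c_n\|^2\le2t_l(2+\log N).$$

*Proof.* Since $\mathbb E[c_n\mid\mathcal F_n]=0$, we have $\|c_n\|\le\|c_n-\hat c\|$ for every $\mathcal F_n$-measurable $\hat c$. We estimate each $Pd_k$ on the examples that arrive after time $k$. Put
$$h_i=\sum_{k=0}^{i-1}\frac{d_k}{n-k},\qquad\hat c=\sum_{i=1}^nh_i(Z_i).$$
As $\sum_{i=1}^nh_i=\sum_{k<n}d_k$,
$$c_n-\hat c=Pd_n-\sum_{i=1}^n\big(h_i(Z_i)-Ph_i\big).$$
Given $\theta$, the summands are martingale differences. The second moment of the sum is therefore at most
$$\sum_{i=1}^n\|h_i(X)\|^2=\sum_{i=1}^n\sum_{k<i}\frac{b_k}{(n-k)^2}=\sum_{k<n}\frac{b_k}{n-k}.$$
Thus $\|c_n\|^2\le2b_n+2\sum_{k<n}b_k/(n-k)$. Summing over $n$ proves the claim. $\square$

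The proof of the theorem has three steps. Let $f$ be any classifier trained on $D_n$.

**Step 1: from posteriors to scores.** Given $D_n$, let $w_y$ be the density of $X'$ given the label vector $y$, relative to the sum of these finitely many distributions. The exact likelihood is $\mathcal L(t)=\sum_yw_y(X')\prod_jt_{y_j}$. Put $\mathcal L^f(t)=\prod_j\langle t,f(X'_j)\rangle$. Differentiation gives
$$t_l\,\partial_l\log\frac{\mathcal L}{\mathcal L^f}=T_l:=\mathbb E_t\Big[\sum_j\xi_j\,\Big|\,X',D_n\Big],\qquad\xi_j=\mathbf 1\{Y'_j=l\}-\eta^f_l(X'_j).$$

Since $\langle t,f\rangle\le1$, the negative log-density of $q^f$ is $m\sigma(f)$-strongly convex on the simplex. A distribution on a convex set with $\rho$-strongly convex negative log-density satisfies $\rho\operatorname{Var}u\le E|\nabla u|^2$ (Brascamp and Lieb, 1976). Take $u=(dq_n/dq^f)^{1/2}$. Its variance under $q^f$ is $1-(\int u\,dq^f)^2\ge\mathrm{TV}^2(q_n,q^f)$. Therefore
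$$m\,\sigma(f)\,\mathrm{TV}^2(q_n,q^f)\le\frac14\int\sum_l\frac{T_l^2}{t_l^2}\,q_n(dt).$$
Because $q_n$ is the exact posterior, taking expectations gives
$$\mathbb E\big[\sigma(f)\mathrm{TV}^2(q_n,q^f)\big]\le\frac1{4m}\int\sum_l\frac{\mathbb E_tT_l^2}{t_l^2}\,\mu(dt). \tag{2}$$

**Step 2: replacing unlabeled examples by future labeled ones.** Fix $t$ and $l$, and write $T=T_l$. Split $Z_{n+1},\dots,Z_{n+2m}$ into $m$ pairs. Conditionally on $(\theta,\mathcal F_n)$, apply Lemma A.1 with $R=P$, $\psi=T$, $B=2$ and the empirical distributions of the pairs.

The resulting functions $g_j$ are $\mathcal F_{n+2m}$-measurable. Averaging $g_j$ over the pairs integrates the other arguments of $T$ against $P$. With $d=\eta_{n+2m}-\eta^f_l$, it follows that
$$\|T\|^2=\sum_j\mathbb E_t[\xi_jT]=\sum_j\mathbb E_t\big[(\mathbf 1\{Y=l\}-\eta_l^f(X))\,g_j(X)\big]=\sum_j\mathbb E_t[d(X)g_j(X)].$$
Write $P(dg_j)=\operatorname{Cov}_P(d,g_j)+Pd\cdot Pg_j$. By Cauchy–Schwarz and Lemma A.1, the right side is at most $\sqrt m\,\|d(X)\|\,\|T\|+m\|Pd\|\,\|T\|$. Hence
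$$\|T\|\le\sqrt m\,\|d(X)\|+m\|Pd\|. \tag{3}$$

**Step 3: averaging over $n$.** Put
$$a_n=\sqrt m\,\|(\eta_{n+2m}-\eta_n)(X)\|+m\|c_{n+2m}\|+m\|c_n\|.$$
Each $b_k$ occurs at most $2m$ times in $\sum_n\|(\eta_{n+2m}-\eta_n)(X)\|^2$. Minkowski's inequality and Lemma A.2 give
$$\sum_{n=1}^Na_n^2\le2m^2t_l\big(1+2\sqrt{2+\log N}\big)^2\le16m^2t_l(2+\log N).$$
For $f=f_n$, inequality (3) gives $\|T\|\le a_n$, and (2) proves (a). For general $f$ it gives
$$\|T\|^2\le2a_n^2+4m\|(\eta_l^f-\eta_n)(X)\|^2+4m^2\|P\eta_l^f-t_l\|^2,$$
which proves (b). $\square$

**The flat prior.** Restrict the prior to $\min_lt_l\ge\tau$, where $1/\tau=2LN(m+L)$. The restricted prior is log-concave and has $\Gamma\le2L^2\log(1/\tau)$. Both unrestricted posteriors are mixtures of Dirichlet distributions whose parameters are at least 1 and sum to $m+L$. They and the prior therefore put mass at most $L(m+L)\tau=1/(2N)$ outside the restricted set. Since $\sigma\le1$, removing the restriction adds at most $3/N$ to the bound in (a).

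## B Learning an Almost Sufficient Classifier

In this appendix the mechanism $P_1,\dots,P_L$ is fixed and unknown, and $P_t=\sum_lt_lP_l$. Call a quantity *moderate* if it is at most $\Lambda^c$ for some $c$ depending only on $L$. Note that $\Lambda\ge2$.

Put $W=\lceil Lm/\varepsilon\rceil$. Let $\mathcal T$ be the set of probability vectors whose entries are positive multiples of $1/W$. Then $\log|\mathcal T|$ is moderate.

**Proposition B.1.** *Let $\mathcal A$ be a nonempty family of at most $|\mathcal T|$ functions $\mathcal X^m\to[0,1]$. There is a randomized procedure which uses a moderate multiple of $m$ labeled rounds and returns a classifier with a moderate number of outputs, with the following property. For every mechanism there is a rule for drawing $\tilde X\in\mathcal X^m$ given the outputs $C'$ such that*
$$\mathbb E\max_{t\in\mathcal T,\,A\in\mathcal A}\big|\mathbb E_tA(X')-\mathbb E_tA(\tilde X)\big|\le6\varepsilon .$$
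*The outer expectation is over the run of the procedure, and the inner ones are conditional on it. The rule may depend on the mechanism and the run, but not on $t$.*

### B.1 Preliminary Lemmas

Let $H(p,q)=|\sqrt p-\sqrt q|$. For confusion matrices, $H$ denotes the maximum over rows. Recall that $H^2$ is jointly convex, that merging outputs does not increase $H$, and that $\mathrm{TV}(p^m,q^m)\le\sqrt m\,H(p,q)$. For the empirical distribution of $M$ draws on $K$ points, $H^2\le\mathrm{KL}$ and the method of types give
$$\Pr\big(H^2(\hat p,p)\ge x\big)\le(M+1)^Ke^{-Mx}. \tag{4}$$

The first lemma turns a statistic of $m$ examples into a feature of one.

**Lemma B.2.** *Let $\psi$ take values in $[0,1]$, and put $\gamma=\mathsf P^m\psi-\mathsf Q^m\psi$ and $\mathsf R=(\mathsf P+\mathsf Q)/2$. Let $B\ge4$ be an integer. From $Bm$ independent draws from each of $\mathsf P$ and $\mathsf Q$, one can construct a function $g$ with values in $[-1,1]$ such that*
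$$\mathbb E\big(m(\mathsf P-\mathsf Q)g-\gamma\big)^2\le5/B,\qquad\mathbb E\,m\mathsf Rg^2\le2 .$$

*Proof.* Give each coordinate $j$ its own empirical distributions $\hat{\mathsf P}_j,\hat{\mathsf Q}_j$, based on $B$ draws each. For $s\in[0,1]$, put $R_s=s\mathsf P+(1-s)\mathsf Q$ and $\hat R_{s,j}=s\hat{\mathsf P}_j+(1-s)\hat{\mathsf Q}_j$. These satisfy the hypothesis of Lemma A.1, which provides functions $g_{s,j}$. Define
$$F(s)=\Big(\bigotimes_j\hat R_{s,j}\Big)\psi,\qquad g=\frac1m\sum_j\int_0^1\big(g_{s,j}-F(s)\big)\,ds .$$
Let $\dot e_j=(\hat{\mathsf P}_j-\mathsf P)-(\hat{\mathsf Q}_j-\mathsf Q)$. Since $F'(s)=\sum_j(\hat{\mathsf P}_j-\hat{\mathsf Q}_j)g_{s,j}$,
$$m(\mathsf P-\mathsf Q)g=F(1)-F(0)-\int_0^1\sum_j\dot e_jg_{s,j}\,ds .$$
By (1), $F(1)-F(0)$ has mean $\gamma$ and variance at most $1/(2B)$.

Put $\bar s=\min(s,1-s)$, so that $\int_0^1\bar s^{-1/2}ds=2\sqrt2$ and $\mathbb E(\dot e_jh)^2\le R_sh^2/(B\bar s)$. In the Hoeffding decomposition under $R_s$,
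$$\sum_j\dot e_jg_{s,j}=\sum_I\sum_{j\in I}(\dot e_j\otimes e_{I\setminus j})\psi_I .$$
Terms with different $I$ are orthogonal. As in (1), the second moment is at most
$$\bar s^{-1}\sum_I|I|^2B^{-|I|}\|\psi_I\|^2\le\frac1{4B\bar s}.$$
The integral therefore has norm at most $\sqrt{2/B}$, and the first claim follows.

For the second, note that $F(s)=\hat R_{s,j}g_{s,j}$ and that $g_{s,j}$ is independent of $\hat R_{s,j}$. Hence
$$\sum_j\mathbb E\,R_s\big(g_{s,j}-F(s)\big)^2\le(1+1/B)\sum_j\mathbb E\operatorname{Var}_{R_s}g_{s,j}\le5/16 .$$
Since $\mathsf R\le R_s/(2\bar s)$, Jensen's and Minkowski's inequalities give $\mathbb E\,m\mathsf Rg^2\le5/4$. $\square$

Next we define the potential. For a confusion matrix with nonzero columns $\varphi_k\in\mathbb R^L$ and a finite set $\mathcal S\subset[1/W,1]^L$, put
$$G_\varphi(s)=\operatorname{diag}(s)^{-2}+m\sum_k\frac{\varphi_k\varphi_k^T}{\langle s,\varphi_k\rangle},\qquad\Phi(\varphi)=\sum_{s\in\mathcal S}\log\det\big(\operatorname{diag}(s)\,G_\varphi(s)\operatorname{diag}(s)\big).$$
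By Cauchy–Schwarz, splitting a column increases $G_\varphi(s)$ in the positive semidefinite order, and $0\le\Phi\le\Phi_{\max}:=|\mathcal S|L\log(1+m)$.

**Lemma B.3.** *Let $0<\beta\le1/(8L)$.*

*(a) If $\sqrt m\,H(\varphi,\hat\varphi)\le\beta$, then $|\Phi(\varphi)-\Phi(\hat\varphi)|\le6L^2|\mathcal S|\beta$.*

*(b) The columns of any $\varphi$ can be merged into at most $(C\beta^{-1}\log(mWL/\beta))^{2L}$ columns, with $C$ absolute, while decreasing $\Phi$ by at most $3L|\mathcal S|\beta$.*

*Proof.* (a) Write $a=\operatorname{diag}(s)b$. Then $(a^TG_\varphi(s)a)^{1/2}$ is the Euclidean norm of $\big(b,(\sqrt m\,\chi(w_k))_k\big)$, where
$$w_k=(\sqrt{s_l\varphi_{lk}})_l,\qquad\chi(w)=\sum_lb_lw_l^2/|w|,\qquad\chi(0)=0.$$
The function $\chi$ is $3|b|$-Lipschitz. Replacing $\varphi$ by $\hat\varphi$ thus changes the norm by at most $3\sqrt L\beta|b|$. The norm is at least $|b|$, so the two matrices agree within a factor $(1+3\sqrt L\beta)^2$.

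(b) Write $\varphi_k=\nu_kh_k$ with $h_k$ a probability vector, so that $\sum_k\nu_k=L$. Group the columns by the $L$ integers $\lfloor\log_{1+\beta}(h_{kl}+\beta/(LW))\rfloor$. For each $s\in\mathcal S$ we have $\langle s,h\rangle\ge1/W$. Hence $\langle s,h\rangle$ varies by a factor of at most $(1+\beta)^2$ over the convex hull of a group.

Within a group, draw $h=h_k$ with probability proportional to $\nu_k$. Put
$$\Sigma=E\,hh^T+I/(mWL),\qquad y=\Sigma^{-1/2}h .$$
Then $E|y|^2\le L$ and $|y|^2\le mWL$. Subdivide the group by the signs of the $y_l$ and the integers $\lfloor\log_{1+\beta}(1+|y_l|)\rfloor$, and merge each subgroup. This gives the stated number of columns.

Let bars denote conditional means given the subgroup. We have $|y_l-\bar y_l|\le\beta(1+|y_l|)$, so $E|y-\bar y|^2\le4L\beta^2\le\beta/2$. Consequently
$$E\,\bar h\bar h^T\succeq E\,hh^T-\tfrac\beta2\Sigma=(1-\tfrac\beta2)E\,hh^T-\frac{\beta I}{2mWL}.$$
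Multiply by $m$ times the weight of the group, divide by the smallest $\langle s,h\rangle$ in the group, and sum over groups. The last terms total at most $\frac\beta2I\preceq\frac\beta2\operatorname{diag}(s)^{-2}$. Therefore
$$(1+\beta)^2G_{\rm merged}(s)\succeq(1-\beta/2)\,G_\varphi(s),$$
and each log-determinant falls by at most $3L\beta$. $\square$

### B.2 Proof of Proposition B.1

**Parameters.** Define, in this order,
$$r=1+\sqrt{2\log(|\mathcal T|/\varepsilon)},\qquad\lambda=36Lr^2,\qquad n_*=\big((1+\log_2W)(1+6r/\varepsilon)\big)^L,$$
$$\gamma_0=\frac\varepsilon{n_*},\qquad\alpha=\frac{\gamma_0^2}{160},\qquad B=\lceil1/\alpha\rceil,\qquad\kappa=\frac{\alpha^2}{128\lambda(L^3+\lambda)} .$$
Let $\mathcal S$ consist of the vectors in $[1/W,1]^L$ whose entries are integer powers of $1+\kappa/8$. Put
$$\beta=\frac{\kappa\varepsilon}{16(15L^2|\mathcal S|+\Phi_{\max})},\qquad J=\Big\lceil\frac{16\Phi_{\max}}{\kappa\varepsilon}\Big\rceil ,$$
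and let $K$ be the bound in Lemma B.3(b), rounded up. The quantities $B$, $|\mathcal S|$, $1/\beta$, $J$ and $K$ are moderate.

The procedure starts from the constant classifier and runs $J$ stages. Each stage receives a classifier $f$ with at most $K$ outputs and true confusion matrix $\varphi$. Each of its three steps uses new labeled rounds. One round supplies a draw from $P_t$ for any chosen $t$.

**Step 1: a resampling rule.** Estimate $\varphi$ by $\hat\varphi$, using enough rounds that $\sqrt m\,H(\varphi,\hat\varphi)\le\beta$ with probability at least $1-\beta$. Call such an estimate *accurate*. Put
$$d(t,u)=\sqrt m\,H(\hat\varphi^Tt,\hat\varphi^Tu).$$
Let $\mathcal U$ be a maximal $\varepsilon$-separated subset of $\mathcal T$ for $d$. Let $\hat u(C')$ maximize the likelihood under $\hat\varphi$ over $\mathcal U$. Call $t\in\mathcal T$ and $u\in\mathcal U$ *close* if $d(t,u)\le r$.

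For each $u$ and each $l$, choose a point close to $u$ with the largest $l$th coordinate. Let $v(u)$ be the average of these $L$ points. The rule draws the $\tilde X_j$ independently from $P_v(\cdot\mid f=C'_j)$, where $v=v(\hat u(C'))$. On outputs of probability zero it is arbitrary.

Suppose that $\hat\varphi$ is accurate. We need three facts.

(i) *Under prevalence $t$, the estimate $\hat u$ is close to $t$ with probability at least $1-3\varepsilon$.* Choose $t^*\in\mathcal U$ with $d(t,t^*)\le\varepsilon$. The distribution of $C'$ is within total variation $2\varepsilon$ of $(\hat\varphi^Tt^*)^m$. Under the latter, Markov's inequality for the square root of the likelihood ratio gives $\Pr(\hat u=u)\le e^{-d(u,t^*)^2/2}$. Sum this over $u$ with $d(u,t^*)>r-1$.

(ii) *At most $n_*$ points of $\mathcal U$ are close to $t$.* Cover $\mathcal T$ by at most $(1+\log_2W)^L$ boxes $\{u:s\le u\le2s\}$. On one box, $d(u,u')$ lies between $|u-u'|_s/\sqrt8$ and $|u-u'|_s/2$, where
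$$|a|_s^2=m\sum_k\frac{\langle a,\hat\varphi_k\rangle^2}{\langle s,\hat\varphi_k\rangle}.$$
The close points in the box have pairwise distances between $2\varepsilon$ and $6r$ in this Euclidean seminorm. A volume comparison bounds their number by $(1+6r/\varepsilon)^L$.

(iii) *If $t,u$ are close, $v=v(u)$, $p=\varphi^Tt$ and $p^v=\varphi^Tv$, then*
$$t\le Lv\quad\text{and}\quad m\chi^2(p\,\|\,p^v)\le\lambda . \tag{5}$$
The first inequality holds by the choice of $v$. Convexity gives $d(u,v)\le r$, so $\sqrt m\,H(p,p^v)\le2r+2\beta\le3r$. Since $p\le Lp^v$, we have $\chi^2(p\,\|\,p^v)\le4LH^2(p,p^v)$.

For a close pair and $A\in\mathcal A$, let $\mathsf P$ be the distribution of $(f(X),X)$ under $P_t$. Let $\mathsf Q$ draw $C\sim p$ and then $X\sim P_v(\cdot\mid f=C)$. Define
$$\psi(c,x)=\mathbf 1\{\hat u(c)=u\}A(x),\qquad\gamma(t,u,A)=\mathsf P^m\psi-\mathsf Q^m\psi .$$
Splitting according to the value of $\hat u$, facts (i) and (ii) give
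$$\big|\mathbb E_tA(X')-\mathbb E_tA(\tilde X)\big|\le3\varepsilon+n_*\max|\gamma| . \tag{6}$$
Call the stage *deficient* if $\hat\varphi$ is accurate and $\max|\gamma|\ge\gamma_0$.

**Step 2: refining the classifier.** For each triple $(t,u,A)$ with $t,u$ close, construct $g$ by Lemma B.2. All triples may use the same rounds.

To sample from $\mathsf Q$, draw $Bm$ outputs from $p$. Match each with the first unused example having that output in an independent sequence from $P_v$. With an unlimited sequence, this gives independent draws from $\mathsf Q$. The expected length needed for output $k$ is $Bmp_k/p^v_k\le LBm$. We stop the sequence at length $8KLBm$, so matching fails with probability at most $1/8$. On failure, set $g=0$.

Round $g(f(x),x)$ randomly and without bias to an adjacent value $z$ in
$$\{0,\pm1,\pm\tfrac12,\dots,\pm2^{-\lceil\log_2m\rceil}\}.$$
The conditional second moment of $z$ is at most $2g^2+1/m$. The pair $(f,z)$ is a *candidate* classifier. Its confusion matrix $\varphi'$ refines $\varphi$, so $\Phi(\varphi')\ge\Phi(\varphi)$.

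*Claim: in a deficient stage, with conditional probability at least $1/2$, some candidate has $\Phi(\varphi')\ge\Phi(\varphi)+\kappa/4$.*

Fix a triple with $|\gamma|\ge\gamma_0$. From now on, let $\mathsf P,\mathsf Q,\mathsf R$ denote the induced distributions of $(f,z)$. With an unlimited sequence, Chebyshev's and Markov's inequalities show that each of
$$|m(\mathsf P-\mathsf Q)z|\ge\gamma_0/2,\qquad m\mathsf Rz^2\le40$$
fails with probability at most $1/8$. So with probability at least $1/2$, both hold and matching succeeds. Cauchy–Schwarz then gives
$$m\sum_{k,z}\frac{(\mathsf P-\mathsf Q)^2}{\mathsf R}\ge\alpha . \tag{7}$$

Let $\mathsf V$ be the distribution of $(f,z)$ under $P_v$. Since $\mathsf Q(k,z)=\mathsf V(k,z)\,p_k/p_k^v$,
$$\Delta:=m\chi^2(\mathsf P\,\|\,\mathsf V)-m\chi^2(p\,\|\,p^v)=m\sum_{k,z}\frac{(\mathsf P-\mathsf Q)^2}{\mathsf V}.$$
Put $\zeta=\alpha/(32\lambda)$. By (5), the outputs with $p_k<\zeta p_k^v$ have $p^v$-mass at most $4\lambda/m$, and hence $p$-mass at most $4\zeta\lambda/m$. They contribute at most $16\zeta\lambda=\alpha/2$ to (7). On the other outputs $\mathsf R\ge\zeta\mathsf V/2$, so these contribute at most $2\Delta/\zeta$. Thus $\Delta\ge\alpha^2/(128\lambda)$.

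For $a=t-v$, (5) gives $a^TG_\varphi(v)a\le L^3+\lambda$. Refinement increases this form by $\Delta$, hence by a factor of at least $1+\kappa$. Choose $s\in\mathcal S$ with $v\le s\le(1+\kappa/8)v$. Then
$$\frac{a^TG_{\varphi'}(s)a}{a^TG_\varphi(s)a}\ge\frac{1+\kappa}{(1+\kappa/8)^2}\ge e^{\kappa/4}.$$
Since $G_{\varphi'}\succeq G_\varphi$ at every point of $\mathcal S$, the claim follows.

**Step 3: selecting and merging.** Estimate the confusion matrices of all candidates, so that with probability at least $1-\beta$ all the estimates are accurate. Select the candidate with the largest estimated potential. Merge its outputs by applying Lemma B.3(b) to its estimated matrix, and pass the result to the next stage.

Merging preserves accuracy. So, when the estimates are accurate, Lemma B.3 shows that the new true potential is at least that of the best candidate minus $15L^2|\mathcal S|\beta$. Otherwise the shortfall is at most $\Phi_{\max}$.

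**Conclusion.** Let $\Phi_i$ be the true potential at the start of stage $i$. By the claim and the choice of $\beta$,
$$\mathbb E\Phi_{i+1}-\mathbb E\Phi_i\ge\frac\kappa8\Pr(\text{stage }i\text{ is deficient})-\frac{\kappa\varepsilon}{16}.$$
Summing over $i\le J$ shows that a uniformly chosen stage is deficient with probability at most $\varepsilon$. Return the input classifier of that stage, and use the rule from its Step 1. By (6), the expected error is at most $\beta+\varepsilon+3\varepsilon+n_*\gamma_0\le6\varepsilon$.

There are at most $|\mathcal T|^3$ candidates per stage, each with a moderate number of outputs. By (4), Steps 1 and 3 need a moderate multiple of $m$ rounds. So does Step 2, and the number of stages is moderate. $\square$

## C Proof of Theorem 2.2

We first bound the error in terms of the parameter $\varepsilon$ of Appendix B, and rescale at the end.

**Rounding the prevalence.** Every $t$ can be rounded to some $\bar t\in\mathcal T$ with $\bar t\ge(1-L/W)t$. To do so, round $(W-L)t$ to an integer vector with the same sum, add 1 to each entry and divide by $W$. Let $\bar\pi$ be the rounding of $\pi'$. Drawing $X'$ at prevalence $\bar\pi$ instead of $\pi'$ changes the joint distribution by at most $mL/W\le\varepsilon$ in total variation. We work in this rounded model until the last step.

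Let $w_n(\cdot\mid X')$ be the posterior of $\bar\pi$ given $D_n$ and $X'$, and put $h_n=-\mathbb E\log w_n(\bar\pi\mid X')$. These conditional entropies are nonincreasing in $n$ and lie in $[0,\log|\mathcal T|]$.

For a distribution $w$ on $\mathcal T$, put $w^\varepsilon=(1-\varepsilon)w+\varepsilon/|\mathcal T|$. With $\ell=\log(|\mathcal T|/\varepsilon)\ge1$,
$$0\le-\log w^\varepsilon\le\min(\ell,\ 2\varepsilon-\log w).$$

**The classifier.** Let $M_0$ be the number of rounds in Proposition B.1. Put $M_1=\lceil12Km/\varepsilon^2\rceil$ and $M=M_0+M_1$. For $n\le M$, use the constant classifier. For $n>M$, use the first $n-M$ rounds to define
$$A_t(x)=-\ell^{-1}\log w^\varepsilon_{n-M}(t\mid x),\qquad t\in\mathcal T .$$
Apply Proposition B.1 to this family on the next $M_0$ rounds. The last $M_1$ rounds form the validation set.

**Learning the confusion matrix.** Let $\varphi^*$ be a draw from the Dirichlet posterior given the validation counts. In each row, pass from $\varphi^*$ to its posterior mean, then to the empirical row, and then to the true row. The expected squared Hellinger distances are at most $K/M_1$, $2K/M_1$ and $K/M_1$. The first and last bounds use $H^2\le\chi^2$, and the middle one uses $H^2\le2\,\mathrm{TV}$. Thus $\mathbb EH^2(\varphi^*_{l:},\varphi_{l:})\le12K/M_1$.

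Generating $C'$ from $\varphi^*$ instead of $\varphi$ therefore changes the joint distribution of $\pi',\theta,D_n,C',\tilde X$ and the run by at most $\sqrt{12Km/M_1}\le\varepsilon$. Write $\mathbb E^*$ for expectation after this change.

Let $\tilde w$ be the discrete posterior of $\bar\pi$ in the rounded model. Under $\mathbb E^*$, it is the exact conditional distribution of $\bar\pi$ given $\theta,D_n,C',\tilde X$ and the run. It therefore minimizes the logarithmic loss among predictions based on these variables.

**Comparing logarithmic losses.** We obtain
$$\begin{aligned}
-\mathbb E\log\tilde w^\varepsilon(\bar\pi)&\le-\mathbb E^*\log\tilde w(\bar\pi)+2\varepsilon+\varepsilon\ell\\
&\le\ell\,\mathbb E^*A_{\bar\pi}(\tilde X)+2\varepsilon+\varepsilon\ell\\
&\le\ell\,\mathbb EA_{\bar\pi}(X')+2\varepsilon+8\varepsilon\ell\\
&\le h_{n-M}+12\varepsilon\ell .
\end{aligned}$$
The third line returns from $\mathbb E^*$ to $\mathbb E$ and applies Proposition B.1 conditionally on $\theta$ and $D_{n-M}$.

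The distribution $\tilde w$ is a function of $D_n$, $X'$ and independent randomness. Subtracting $h_n$ thus gives
$$\mathbb E\,\mathrm{KL}(w_n\,\|\,\tilde w^\varepsilon)\le h_{n-M}-h_n+12\varepsilon\ell .$$
By Pinsker's inequality,
$$\mathbb E\,\mathrm{TV}(w_n,\tilde w)\le\varepsilon+\sqrt{(h_{n-M}-h_n)/2+6\varepsilon\ell}. \tag{8}$$

**Undoing the rounding.** In the rounded model, both posteriors of $\pi'$ arise from those of $\bar\pi$ through the same kernel $\mu(\cdot\mid\bar\pi)$. So (8) holds for them too.

If two joint distributions are within $\varepsilon$ in total variation, their conditional distributions are within $2\varepsilon$ on average under either one. Returning to $q_n$ thus costs $2\varepsilon$. Returning to $\tilde q_n$ costs $2\varepsilon$ under $\mathbb E^*$, and so $3\varepsilon$ under $\mathbb E$. Taking the expectation in the original model costs a further $\varepsilon$.

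Finally, $\sum_{n=M+1}^N(h_{n-M}-h_n)\le M\ell$. Jensen's inequality gives
$$\frac1N\sum_{n=1}^N\mathbb E\,\mathrm{TV}(q_n,\tilde q_n)\le\frac MN+7\varepsilon+\sqrt{\frac{M\ell}{2N}+6\varepsilon\ell}.$$
Here $\ell=O(L\log(Lm/\varepsilon))$. Run the construction with $\Lambda^{-c_0}$ in place of $\varepsilon$, where $c_0$ is large enough in terms of $L$. Then $K$ and $M/m$ remain moderate, and the right side is at most the original $\varepsilon$ whenever $N\ge\Lambda^cm$ for a suitable $c$. $\square$

## D Proof of Theorem 3.1

**(a)** Put $d=2n_0+m-1$, so that every exceptional $n$ satisfies $2n+2\le d<2n+m$. Let $\theta$ be a uniformly random polynomial of degree less than $d$ over the prime field $\mathbb F_p$. An example with label $Y\in\{1,2\}$ has features
$$X=(U,\ \theta(U)+Y),$$
where $U$ is uniform on $\mathbb F_p$. We let $p\to\infty$ with all other parameters fixed. The observed values of $U$ are then distinct with probability tending to one.

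*The exact posterior knows all labels.* Suppose that a wrong labeling of $X'$ is consistent with the data. Its difference from the true labeling is a vector $e$ with entries in $\{0,\pm1\}$. This vector vanishes on the labeled points, is not identically zero, and agrees with a polynomial of degree less than $d$ at all $2n+m$ points.

Fix such an $e$ and choose $d$ points on which it is not constant. Their interpolating polynomial is not constant, so it takes the required value at one further point with probability less than $d/p$. There are at most $3^m$ vectors $e$. Hence, with probability tending to one, $q_n$ is the Beta posterior given all $m$ labels. Its variance is at most $1/(4m)$.

*A classifier learns nothing.* Let $f_k(x)$ be the probability of output $k$. Then
$$\varphi_{1k}-\varphi_{2k}=\frac1p\sum_u\big[f_k(u,\theta(u)+1)-f_k(u,\theta(u)+2)\big].$$
Given $D_n$, the values of $\theta$ at unobserved points are uniform and pairwise independent, because $2n+2\le d$. The corresponding summands are therefore centered and uncorrelated, and
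$$\mathbb E|\varphi_{1k}-\varphi_{2k}|\le2n/p+p^{-1/2}.$$
So, up to a vanishing error in total variation, $\hat q$ is independent of $\pi'$.

Consider the interval of radius $\delta=m^{-1/3}$ around $\pi'_1$. By Chebyshev's inequality, its expected mass under $q_n$ is at least $1-1/(2m\delta^2)-o(1)$. Its expected mass under $\hat q$ is at most $3\delta+o(1)$, since the prior density is at most $3/2$. For large $p$, the difference is at least $1-4m^{-1/3}$.

**(b)** Add a feature which reveals $Y$ with probability $1/2$ and is blank otherwise. As $p\to\infty$, with probability tending to one, $q_n$ is still the posterior given all labels. The classifier $f_n$ returns the label when it is revealed and $(1/2,1/2)$ at the other new points. Thus $q^{f_n}$ is the posterior given only the revealed labels, and $\sigma(f_n)$ is half the fraction of labels revealed.

As $m\to\infty$, $\sigma(f_n)$ tends to $1/4$ in probability. The two Beta posteriors approach, in total variation, normal distributions whose variances have ratio 2. The distance between two such normal distributions is bounded below by a positive constant, whatever their means. This proves (b). $\square$
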